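# Approximate saddle points for arbitrary closed pointed cones and spaces of type 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized Lagrangean of a vector-valued approximation problem built from a continuous sublinear mapping $f:U\to W$, where $U$ is a Banach space and $W$ is a reflexive Banach space ordered by an arbitrary closed pointed convex cone. Assume the Slater condition and the boundedness of the nearly optimal residuals. If $U$ and $W^*$ have type 2, then approximately minimal points yield approximate saddle points with an arbitrarily small increase of the error. For infinite-dimensional $U$ and $W$, this assertion holds for all such cones and problems **only if** $U$ and $W^*$ have type 2. For Lipschitz $f$, the type conditions, the bound on the residuals and the increase of the error can all be omitted.

## 1 Introduction

This paper deals with the existence of operator multipliers for approximate solutions of vector-valued approximation problems. The objective contains a sublinear mapping $f:U\to W$, and the generalized Lagrangean replaces $f$ by its continuous linear minorants. A saddle point theorem therefore requires a sufficiently large set $\mathcal Y$ of such minorants.

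Vályi [15] proved approximate saddle point theorems in vector optimization, and the generalized Lagrangean was studied in [4]. Our starting point is the main existence result of Breckner, Hamel, Löhne and Tammer [3, Theorem 2]. Besides the Slater condition, it assumes that $(U,W)$ has the Hahn–Banach extension property, that $\mathcal L(U,W)$ is reflexive and that $\mathcal Y$ is bounded. Other results on linear minorants are due to Valadier [14], Zowe [16], [17], Fel'dman [6], Borwein [2] and Németh [11]. They impose conditions on the order, such as completeness properties, weakly compact order intervals or a dual cone with interior points. The pointwise order of the Sobolev space $H^1$ satisfies none of these.

We show that conditions on the order can be replaced by conditions on the two norms, and we determine these conditions exactly. Throughout, $W$ is reflexive and the Slater condition is assumed.

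* Theorem 2(a) treats Lipschitz mappings and contains [3, Theorem 2]. This part stays close to the classical weak compactness arguments.
* Theorem 2(b) treats every continuous $f$ and every closed pointed convex cone, provided that $U$ and $W^*$ have type 2 and the nearly optimal residuals are bounded. The error increases by an arbitrarily small $\delta>0$, and the multiplier has norm $O(1/\delta)$. Examples show that neither $\delta$ nor the bound on the residuals can be omitted, and that the order $1/\delta$ is optimal.
* Theorem 4 shows that, for infinite-dimensional spaces, both type conditions are necessary for this assertion.

To our knowledge, Theorems 2(b) and 4 are new. The averaging of derivatives in Lemma 1 is the idea behind the Steiner point of a convex body, and the duality argument there is modelled on Maurey's extension theorem [10]. Lemma 7 is a real homogeneous analogue of Andersén's decomposition of divergence-free polynomial fields into shears [1].

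## 2 Terminology and notations

All spaces are real. We write $\mathcal L(U,W)$ for the space of continuous linear mappings and $\ell\otimes w$ for the operator $u\mapsto\ell(u)w$. Compositions with functionals are written as products. A convex cone $K_W\subseteq W$ defines the order $w\le w'\iff w'-w\in K_W$ and has the dual cone $K_W^*$. It is *pointed* if $K_W\cap(-K_W)=\{0\}$. A mapping is *homogeneous* if it is positively homogeneous of degree one, and *sublinear* if it is homogeneous and subadditive. For continuous homogeneous $h$ we put
$$\|h\|:=\sup_{\|u\|\le1}\|h(u)\|<\infty .$$

The Euclidean norm is denoted by $|\cdot|$, and $g_1,g_2,\dots$ are independent standard Gaussian variables. A Banach space $\mathcal E$ has *type 2* if there is a constant $T$ such that
$$\mathbb E\Big\|\sum g_ky_k\Big\|^2\le T^2\sum\|y_k\|^2$$
for all finite families $(y_k)$ in $\mathcal E$. The least such constant is $T_2(\mathcal E)$. Hilbert spaces have $T_2=1$. For $1<q<\infty$, the spaces $\ell_q$ and $L_q(0,1)$ have type 2 exactly when $q\ge2$.

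In Section 5 we use the following facts about an infinite-dimensional Banach space $\mathcal E$.

**(M)** (Mazur; see the proof of [8, Lemma 1.a.6].) For each finite-dimensional subspace $E$ there is a closed subspace $\mathcal E'$ of finite codimension with $\|y\|\le2\|y+w\|$ for all $y\in E$, $w\in\mathcal E'$.

**(D)** (Dvoretzky; [13, Chapter 4].) For each $n$ there are $h_1,\dots,h_n\in\mathcal E$ with $\frac12|x|\le\|\sum x_ih_i\|\le|x|$ for all $x\in\mathbb R^n$.

**(P)** (Pisier [12]; [13, Chapter 2].) Suppose that for some $n$ there are no $y_1,\dots,y_n\in\mathcal E$ with $\frac12\sum|x_k|\le\|\sum x_ky_k\|\le\sum|x_k|$ for all $x\in\mathbb R^n$. Then the projections $\varphi\mapsto\sum_{k\le N}g_k\,\mathbb E(g_k\varphi)$ on $L_2(\mathcal E)$ are bounded uniformly in $N$.

## 3 Formulation of the approximation problem

Let $X,U,V$ be Banach spaces, and let $W$ be a reflexive Banach space ordered by a closed pointed convex cone $K_W$. The data of the problem are:

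* operators $A\in\mathcal L(X,U)$, $B\in\mathcal L(X,V)$, $C\in\mathcal L(X,W)$ and a point $b\in V$;
* a continuous sublinear mapping $f:U\to W$;
* convex sets $\mathcal A\subseteq U$, $\mathcal X\subseteq X$ and a closed convex cone $K_V\subseteq V$.

For $z=(a,x)$ we call $a-A(x)$ the *residual*. The objective and the feasible set are
$$F(z):=C(x)+f(a-A(x)),\qquad S:=\{z\in\mathcal A\times\mathcal X\mid B(x)-b\in K_V\}.$$
As in [3], we consider the Lagrangean
$$L(z,Y,Z):=C(x)+Y(a-A(x))+Z(b-B(x))$$
on $(\mathcal A\times\mathcal X)\times(\mathcal Y\times\mathcal Z)$, where
$$\mathcal Y:=\{Y\in\mathcal L(U,W)\mid \forall u:\ Y(u)\le f(u)\},\qquad \mathcal Z:=\{Z\in\mathcal L(V,W)\mid Z[K_V]\subseteq K_W\}.$$
The convex set $\mathcal Y_R:=\{Y\in\mathcal Y\mid\|Y\|\le R\}$ is compact in the weak operator topology, because $W$ is reflexive and $K_W$ is weakly closed.

Let $\lambda\in K_W^*\setminus(-K_W^*)$, $e\in K_W$ and $m:=\inf_S\lambda F$. A point $z_0\in S$ is *$(\lambda,e)$-minimal* if $\lambda F(z_0)\le m+\lambda(e)$. A point $(z_0,Y_0,Z_0)$ of the domain of $L$ is a *$(\lambda,e)$-saddle point* if
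$$\lambda L(z_0,Y,Z)-\lambda(e)\le\lambda L(z_0,Y_0,Z_0)\le\lambda L(z,Y_0,Z_0)+\lambda(e)$$
for all $z\in\mathcal A\times\mathcal X$ and $(Y,Z)\in\mathcal Y\times\mathcal Z$.

For a convex cone $K$, the point $z_0\in S$ is *$(K,e)$-minimal* if $F[S]$ does not meet $F(z_0)-e-(K\setminus\{0\})$. With $L_0:=L(z_0,Y_0,Z_0)$, we speak of a *$(K,e)$-saddle point* if no $L(z,Y_0,Z_0)$ lies in $L_0-e-(K\setminus\{0\})$ and no $L(z_0,Y,Z)$ lies in $L_0+e+(K\setminus\{0\})$.

We shall use two conditions.

**(S)** There is $(\bar a,\bar x)\in S$ with $B(\bar x)-b\in\operatorname{int}K_V$.

**(B)** The value $m$ is finite, and there are $r,\eta>0$ such that $\|a-A(x)\|\le r$ for all $z\in S$ with $\lambda F(z)\le m+\eta$.

For example, (B) holds if $S$ is nonempty and bounded, or if $S\ne\emptyset$, $C=0$ and $\lambda f\ge c\|\cdot\|$ for some $c>0$.

## 4 Approximate saddle point theorems

If $U$ and $W^*$ have type 2, we write $\tau:=T_2(U)\,T_2(W^*)$.

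**Lemma 1** *Let $\lambda\in K_W^*$ and $\theta>0$. Assume that*

*(a) $f$ is Lipschitz with constant $R$, or*

*(b) $U$ and $W^*$ have type 2 and $R=\tau\|f\|(1+1/\theta)$.*

*Then for each $u_0\in U$ there is $Y\in\mathcal Y_R$ with*
$$\lambda Y(u_0)\ge\lambda f(u_0)-\theta\|\lambda\|\,\|f\|\,\|u_0\|.\tag{1}$$

**Proof.** We may assume $f\neq0$ and $\|u_0\|=1$. Fix a finite-dimensional subspace $E\ni u_0$. Let $\mathcal C_E$ be the closed convex set of all $Y\in\mathcal L(E,W)$ that satisfy (1) and $Y\le f$ on $E$.

Let $u_1,\dots,u_N$ span $E$, and suppose that $\xi:=\sum g_iu_i$ satisfies $\mathbb E\|\xi\|^2\le\theta^2$. Since $\xi$ has a Gaussian density on $E$ and $f$ has linear growth, the mapping $f_\xi(u):=\mathbb Ef(u+\xi)$ is smooth on $E$. Put $Y_\xi:=Df_\xi(u_0)$. Differentiating the identity
$$f_\xi(u_0+tu_i)=\mathbb E\big[f(u_0+\xi)\exp(tg_i-t^2/2)\big]$$
gives
$$Y_\xi(u_i)=\mathbb E\,[g_if(u_0+\xi)].\tag{2}$$
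Sublinearity yields $f_\xi(u_0+th)-f_\xi(u_0)\le tf(h)$ for $t>0$ and $h\in E$. As $K_W$ is closed, $Y_\xi\le f$ on $E$. By the convexity of $\lambda f_\xi$ and Jensen's inequality,
$$\lambda Y_\xi(u_0)\ge\lambda f_\xi(u_0)-\lambda f_\xi(0)\ge\lambda f(u_0)-\theta\|\lambda\|\|f\| .$$
Thus $Y_\xi\in\mathcal C_E$.

We claim that $\mathcal C_E$ contains an operator $Y_E$ of norm at most $R$. In case (a), every $Y_\xi$ will do. Suppose that the claim fails in case (b). The space $\mathcal L(E,W)$ is reflexive, so its closed ball of radius $R$ can be strictly separated from $\mathcal C_E$. Hence there is a functional $\Phi$ with $\|\Phi\|<1$ and $\Phi>R$ on $\mathcal C_E$. The dual of $\mathcal L(E,W)$ is the projective tensor product of $E$ and $W^*$. We can therefore write
$$\Phi(Y)=\sum_{i=1}^Nw_i^*(Y(v_i)),\qquad v_i\in E,\quad\sum\|v_i\|^2<1,\quad\sum\|w_i^*\|^2\le1 .$$
After appending terms with $w_i^*=0$ and small $v_i$, the $v_i$ span $E$. Take $u_i:=sv_i$ with $s:=\theta/T_2(U)$. Then $\mathbb E\|\xi\|^2\le\theta^2$, and (2) and the Cauchy–Schwarz inequality give
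$$s\,\Phi(Y_\xi)=\mathbb E\Big[\Big(\sum g_iw_i^*\Big)\big(f(u_0+\xi)\big)\Big]\le T_2(W^*)\|f\|(1+\theta).$$
This says $\Phi(Y_\xi)\le R$, a contradiction.

Finally, choose an ultrafilter on the directed set of the subspaces $E$ that contains all tails. Let $Y(u)$ be the weak limit of $Y_E(u)$ along it. Then $Y\in\mathcal Y_R$, and (1) holds. ■

**Theorem 2** *Let $\lambda\in K_W^*\setminus(-K_W^*)$, let (S) hold, and let $m>-\infty$. Assume that*

*(a) $f$ is Lipschitz with constant $R$, and $\delta=0$, or*

*(b) $U$ and $W^*$ have type 2, (B) holds, $0<\delta<\eta$, and*
$$R=\tau\|f\|\Big(1+\frac{r\|\lambda\|\,\|f\|}{\delta}\Big).$$

*Then there are $Y_0\in\mathcal Y_R$ and $Z_0\in\mathcal Z$ with the following property. Whenever $e,e'\in K_W$ satisfy $\lambda(e')\ge\lambda(e)+\delta$ and $z_0$ is $(\lambda,e)$-minimal, $(z_0,Y_0,Z_0)$ is a $(\lambda,e')$-saddle point of $L$.*

**Proof.** By Lemma 1, $\mathcal Y_R\ne\emptyset$ (for the choice of $\theta$ made below). Put $\varphi:=\lambda F$ and
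$$\varphi_R(z):=\lambda C(x)+\max_{Y\in\mathcal Y_R}\lambda Y(a-A(x)).$$
Then $\varphi_R$ is convex and $\varphi_R\le\varphi$. We first show that
$$\inf_S\varphi_R\ge m-\delta.\tag{3}$$
In case (a), Lemma 1 with $\theta\to0$ gives $\varphi_R=\varphi$. This also covers $f=0$.

In case (b) with $f\neq 0$, take $\theta:=\delta/(r\|\lambda\|\|f\|)$. Lemma 1 and (B) give $\varphi_R\ge\varphi-\delta$ on $\{z\in S\mid\varphi(z)\le m+\eta\}$. Now let $z\in S$ with $\varphi(z)>m+\eta$, and choose $z_1\in S$ with $\varphi(z_1)<m+\eta-\delta$. Between $z_1$ and $z$ there is a point $z_2$ with $\varphi(z_2)=m+\eta$. Then
$$\varphi_R(z_2)\ge m+\eta-\delta>\varphi_R(z_1),$$
and convexity yields $\varphi_R(z)\ge\varphi_R(z_2)>m$. This proves (3).

The function $(Y,z)\mapsto\lambda C(x)+\lambda Y(a-A(x))$ is affine in each variable, and it is continuous in $Y$ on the compact convex set $\mathcal Y_R$. By (3) and Fan's minimax theorem [5], there is $Y_0\in\mathcal Y_R$ with
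$$\lambda C(x)+\lambda Y_0(a-A(x))\ge m-\delta\quad\text{for all }z\in S.$$
In view of (S), the multiplier theorem for convex programs [9, Section 8.3] provides $v^*\in K_V^*$ such that
$$\lambda C(x)+\lambda Y_0(a-A(x))+v^*(b-B(x))\ge m-\delta\quad\text{for all }z\in\mathcal A\times\mathcal X.$$
As in [3], choose $k\in K_W$ with $\lambda(k)=1$ and put $Z_0:=v^*\otimes k\in\mathcal Z$. For all $z\in\mathcal A\times\mathcal X$ and $(Y,Z)\in\mathcal Y\times\mathcal Z$ we obtain
$$\lambda L(z_0,Y,Z)\le\lambda F(z_0)\le m+\lambda(e)\le\lambda L(z,Y_0,Z_0)+\lambda(e').$$
The choices $z=z_0$ and $(Y,Z)=(Y_0,Z_0)$ give the two saddle point inequalities. ■

**Remark.** Part (a) contains [3, Theorem 2]. Leaving aside the trivial case $U=\{0\}$, the reflexivity of $\mathcal L(U,W)$ implies that of $W$. Suppose that $\mathcal Y$ is bounded by $R$ and that, as the extension property demands, each value of $f$ is attained by a member of $\mathcal Y$.

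Given $u,h\in U$, choose $Y_t\in\mathcal Y$ with $Y_t(u+th)=f(u+th)$. For $\mu\in K_W^*$, the number $\mu Y_t(h)$ is a subgradient of the convex function $t\mapsto\mu f(u+th)$. Therefore
$$\mu\big(f(u+h)-f(u)\big)=\int_0^1\mu Y_t(h)\,dt .$$
This identity extends to $K_W^*-K_W^*$, which is norm dense in $W^*$ because $K_W$ is closed and pointed and $W$ is reflexive. Hence $f$ is Lipschitz with constant $R$.

Part (a) also applies whenever $K_W$ is normal, since $-f(-h)\le f(u+h)-f(u)\le f(h)$. Part (b) applies, with $\tau=1$, to every pair of Hilbert spaces and every closed pointed convex cone.

Let us show that the restrictions in (b) are unavoidable. For $u_0\in U$, consider the *test problem*
$$X=\mathbb R,\quad\mathcal X=[0,\infty[,\quad\mathcal A=\{0\},\quad A(x)=-xu_0,\quad C(x)=-xf(u_0)$$
with the constraint $1\le x\le2$, written with $V=\mathbb R^2$ and $K_V=\mathbb R^2_+$. Conditions (S) and (B) hold, and $F=0$ on $S$. Thus $z_0=(0,1)$ is $(\lambda,0)$-minimal. Every $(\lambda,e')$-saddle point $(z_0,Y_0,Z_0)$ satisfies
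$$\lambda Y_0(u_0)\ge\sup_{Y\in\mathcal Y}\lambda Y(u_0)-\lambda(e').\tag{4}$$

**Example 1.** Let $U=\mathbb R^2$, and let $W=H^1(-1,1)$ carry the pointwise order. Put
$$f(s,t)(\omega)=|s+t\omega|,\qquad\lambda(w)=\int_{-1}^1w,\qquad u_0=(0,1).$$
The mapping $f$ is sublinear, and it is continuous by dominated convergence. The set $\mathcal Y$ consists of the operators $Y(s,t)(\omega)=\mu(\omega)(s+t\omega)$ with $\mu\in H^1$ and $|\mu|\le1$. The supremum of $\lambda Y(u_0)=\int\omega\mu(\omega)\,d\omega$ equals $1=\lambda f(u_0)$, and it is not attained because $\mu$ is continuous. By (4), $\delta=0$ cannot be allowed in (b).

If we keep only the constraint $x\ge1$, then (B) fails and
$$\lambda L((0,x),Y,Z)=x(\lambda Y(u_0)-1)+\lambda Z(1-x)\to-\infty\quad(x\to\infty).$$
So there is no $(\lambda,e')$-saddle point for any $e'$.

**Example 2.** Let $U=W=\mathbb R^2$, $0<\delta\le\frac12$ and $c=2\delta$. Let $K_W$ be generated by $k_\pm=(1,\pm1/c)$, and put
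$$p_\pm(s,t)=\max\{\pm s-ct,0\},\qquad f=p_+k_++p_-k_--(0,s/c).$$
Since $|p_+-p_--s|\le c|t|$, we have $\|f\|\le4$. The members of $\mathcal Y$ arise by replacing $p_\pm$ with $\theta_\pm(\pm s-ct)$, where $\theta_\pm\in[0,1]$.

Let $\lambda$ be the first coordinate, $u_0=(0,1)$ and $\lambda(e')=\delta$. Then (4) forces $\theta_++\theta_-\le\frac12$. The second coordinate of $Y_0(1,0)$ is $(\theta_+-\theta_--1)/c$, so $\|Y_0\|\ge1/(4\delta)$. Thus the order $1/\delta$ in (b) cannot be improved for bounded $\tau$, $r$, $\|\lambda\|$ and $\|f\|$.

The next result extends [3, Theorem 6].

**Corollary 3** *Let (S) hold and $K_W\ne\{0\}$. Let $\tilde K$ be a pointed convex cone with $K_W\setminus\{0\}\subseteq\operatorname{int}\tilde K$, let $e\in K_W$, and let $z_0$ be $(\tilde K,e)$-minimal.*

*(a) If $f$ is Lipschitz, then $z_0$ can be completed to a $(K_W,e)$-saddle point.*

*(b) If $U$ and $W^*$ have type 2 and the residuals are bounded on $S$, then $z_0$ can be completed to a $(K_W,e+k)$-saddle point for each $k\in K_W\setminus\{0\}$.*

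**Proof.** The convex set $F[S]+K_W$ does not meet the open convex set $F(z_0)-e-\operatorname{int}\tilde K$. Separation gives a functional $\lambda$ that is positive on $\operatorname{int}\tilde K$ and for which $z_0$ is $(\lambda,e)$-minimal. Apply Theorem 2, in case (b) with $\delta=\lambda(k)$ and any $\eta>\delta$. Since $\lambda>0$ on $K_W\setminus\{0\}$, every $(\lambda,e')$-saddle point is a $(K_W,e')$-saddle point. ■

**Theorem 4** *Let $U$ and $W$ be infinite-dimensional Banach spaces, with $W$ reflexive. The following assertions are equivalent.*

*(i) $U$ and $W^*$ have type 2.*

*(ii) For every closed pointed convex cone $K_W$, every $\lambda\in K_W^*\setminus(-K_W^*)$ and every problem of Section 3 satisfying (S) and (B), each $(\lambda,e)$-minimal point can be completed to a $(\lambda,e')$-saddle point whenever $e,e'\in K_W$ and $\lambda(e')>\lambda(e)$.*

*(iii) For every closed pointed convex cone $K_W$, every continuous sublinear $f:U\to W$ has a continuous linear minorant.*

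**Proof.** Theorem 2(b) shows that (i) implies (ii). Assume (ii). If $K_W=\{0\}$, then $f$ is linear. Otherwise $K_W^*\setminus(-K_W^*)\neq\emptyset$ by separation, and (ii) applied to a test problem gives $\mathcal Y\ne\emptyset$. Thus (iii) holds. The implication from (iii) to (i) is proved in Section 5. ■

**Corollary 5** *For $U=\ell_q$ and $W=\ell_p$ with $1<p,q<\infty$, assertion (ii) holds if and only if $p\le2\le q$. For an infinite-dimensional reflexive space $U=W$, it holds if and only if this space is isomorphic to a Hilbert space.*

**Proof.** The first statement is immediate. For the second, type 2 of $W^*$ implies cotype 2 of $W$, and spaces of type 2 and cotype 2 are isomorphic to Hilbert spaces by Kwapień's theorem [7]. ■

## 5 Necessity of the type conditions

In this section $U$ and $W$ are infinite-dimensional. We turn (iii) into a uniform estimate (Lemma 6), deduce from it an inequality for the divergence of smooth fields (Lemma 8), and test that inequality on Gaussian averages of metric projections.

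**Lemma 6** *Assume (iii). Then there are a closed subspace $W_1\subseteq W$ of finite codimension and $\gamma>0$ such that*
$$\inf\Big\{\Big\|\sum\ell_j\otimes w_j\Big\|\ \Big|\ \ell_j\in U^*,\ \ell_j\le p_j\Big\}\le\gamma\,\Big\|\sum p_j(\cdot)w_j\Big\|\tag{5}$$
*for all finite families of continuous sublinear functionals $p_j$ on $U$ and vectors $w_j\in W_1$.*

**Proof.** Suppose not. After scaling, every closed subspace of finite codimension contains, for each $k$, a family $(w_j)$ such that, for suitable $p_j$, the infimum in (5) exceeds $k$ while $f_k:=\sum p_j(\cdot)w_j$ has norm less than $2^{-k}$. Since $\|\ell_j\|\le\|p_j\|$, both quantities depend continuously on the $w_j$. We may therefore take the $w_j$ linearly independent.

Let $E_k$ be their span and $K_k$ the cone they generate. Then $K_k$ is closed and pointed, and $f_k$ is $K_k$-sublinear. Every $K_k$-minorant of $f_k$ in $\mathcal L(U,E_k)$ has norm greater than $k$.

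Using (M), choose these families successively in a decreasing sequence of subspaces of finite codimension, so that
$$\|y\|\le2\|y+w\|\quad\text{for }y\in E_1+\dots+E_k,\quad w\in\operatorname{span}\bigcup_{j>k}E_j .$$
Then $(E_k)$ is a Schauder decomposition of its closed span $W_0$, with coordinate projections $P_k$ of norm at most 4. The cone
$$K_W:=\{w\in W_0\mid\forall k:\ P_kw\in K_k\}$$
is closed, convex and pointed. The mapping $f:=\sum f_k$ is continuous and $K_W$-sublinear. A minorant $Y\in\mathcal L(U,W)$ of $f$ takes its values in $W_0$, and $P_kY$ is a $K_k$-minorant of $f_k$. Hence $4\|Y\|>k$ for all $k$, which contradicts (iii). ■

A *shear* on $\mathbb R^n$ is a field $x\mapsto\psi(x)v$, where $\psi$ is a continuous homogeneous function with $\psi(x+tv)=\psi(x)$ for all $x$ and $t$.

**Lemma 7** *Let $n\ge3$, and let $H:\mathbb R^n\to\mathbb R^n$ be homogeneous, and smooth and divergence-free outside the origin. Then $H$ is a limit of finite sums of shears, uniformly on the unit sphere.*

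**Proof.** Put $\Omega_{ij}:=(H_ix_j-H_jx_i)/n$. Euler's identity and $\operatorname{div}H=0$ give $H_i=\sum_j\partial_j\Omega_{ij}$. Thus $H$ is the divergence of an antisymmetric tensor field $\Omega$ that is positively homogeneous of degree two.

Each $x_0\ne0$ is the sum of the vectors of some basis $v_1,\dots,v_n$. Since $n\ge3$, a small closed conic neighbourhood of $x_0$ meets each plane $\operatorname{span}\{v_i,v_j\}$ only at the origin. Split $\Omega$ by a smooth partition of unity on the sphere subordinate to such neighbourhoods, and expand each piece in the corresponding basis. It then suffices to treat a field which, in suitable linear coordinates $(y,\omega)\in\mathbb R^2\times\mathbb R^{n-2}$, has the form
$$H=(\partial_{y_2}\phi,\,-\partial_{y_1}\phi,\,0).$$
Here $\phi$ is positively homogeneous of degree two, smooth outside the origin, and zero for $|y|>c|\omega|$ with some $c$.

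For $|\omega|=1$, Fourier inversion gives $\phi(y,\omega)=\int_{\mathbb R^2}\hat\phi(\zeta,\omega)\exp(i\zeta\cdot y)\,d\zeta$. The function $\hat\phi$ is continuous and decreases rapidly in $\zeta$, uniformly in $\omega$. By homogeneity,
$$H=\int_{\mathbb R^2}\psi_\zeta\,(\zeta_2,-\zeta_1,0)\,d\zeta,\qquad \psi_\zeta(y,\omega):=|\omega|\operatorname{Re}\Big(i\,\hat\phi\big(\zeta,\tfrac{\omega}{|\omega|}\big)\exp\big(i\tfrac{\zeta\cdot y}{|\omega|}\big)\Big),$$
where $\psi_\zeta(y,0):=0$. Each integrand is a shear. It is jointly continuous in $(\zeta,y,\omega)$ and decreases rapidly in $\zeta$, uniformly on the sphere. Riemann sums give the required approximation. ■

**Lemma 8** *Suppose that (5) holds with $W_1=W$. Let $n\ge3$ and $d_1,\dots,d_n>0$. Let $u_1,\dots,u_n\in U$ and $w_1^*,\dots,w_n^*\in W^*$ be linearly independent families. For $x\in\mathbb R^n$ put*
$$\|x\|_U:=\Big\|\sum x_iu_i\Big\|,\qquad\|x\|_W:=\inf\{\|w\|\mid\forall i:\ w_i^*(w)=x_i\},$$
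*and let $\nu:=\sup\{\sum d_iw_i^*(Y(u_i))\mid Y\in\mathcal L(U,W),\ \|Y\|\le1\}$. Then, with $\gamma_1:=13+33\gamma$, every smooth $G:\mathbb R^n\to\mathbb R^n$ and every $t>0$ satisfy*
$$t\min_{\|x\|_U\le t}\ \sum d_i\,\partial_iG_i(x)\ \le\ \gamma_1\,\nu\max_{\|x\|_U\le t}\|G(x)\|_W.\tag{6}$$

**Proof.** Replacing $w_i^*$ and $G_i$ by $d_iw_i^*$ and $d_iG_i$, we may assume $d_i=1$. By scaling, we may assume that $t=1$ and that the maximum in (6) is at most 1. Denote the minimum by $\kappa$. We may suppose that $\kappa_1:=\kappa-13\nu>0$, and we have to prove $\kappa_1\le33\gamma\nu$.

Identify $\mathbb R^n$ with $E:=\operatorname{span}\{u_i\}$, and put $T:=\sum w_i^*\otimes u_i:W\to E$. Then $\|x\|_W=\inf\{\|w\|\mid Tw=x\}$ and
$$\operatorname{tr}(TY|_E)\le\nu\|Y\|\quad\text{for all }Y\in\mathcal L(U,W).\tag{7}$$
For $Y=\ell\otimes w$ this trace is $\ell(Tw)$. Hence $\|x\|\le\nu\|x\|_W$ on $E$.

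Choose finitely many $u_k^*\in U^*$ of norm at most $3/2$ with $\max_k|u_k^*(x)|\ge\|x\|$ on $E$. For a large even integer $M$, the seminorm $q(u):=(\sum_k u_k^*(u)^M)^{1/M}$ satisfies $q\le2\|\cdot\|$ on $U$ and $q\ge\|\cdot\|$ on $E$. It is smooth on $E\setminus\{0\}$, with $\|Dq\|\le2$.

*Step 1: a homogeneous field.* For $x\in E\setminus\{0\}$ put $y:=x/q(x)$ and
$$H_1(x):=q(x)\int_1^2sG(y/s)\,ds,\qquad H_1(0):=0.$$
Then $\|H_1(x)\|_W\le3\|x\|$. Differentiation gives
$$\operatorname{div}H_1(x)=\int_1^2(\operatorname{div}G)(y/s)\,ds+Dq(x)\Big[\int_1^2s\,\frac{d}{ds}\big(sG(y/s)\big)\,ds\Big].$$
The vector in brackets equals $4G(y/2)-G(y)-\int_1^2sG(y/s)\,ds$, so its $\|\cdot\|_W$-norm is at most $13/2$. Therefore $\operatorname{div}H_1\ge\kappa_1$.

*Step 2: constant divergence.* The field $-H_1$ is globally Lipschitz. Its flow $\Phi_s$ is smooth on $E\setminus\{0\}$ and commutes with positive dilations. The Jacobian determinant
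$$J_s(x)=\exp\Big(-\int_0^s\operatorname{div}H_1(\Phi_{s'}x)\,ds'\Big)$$
is therefore positively homogeneous of degree zero, and $0<J_s\le\exp(-\kappa_1s)$ for $s\ge0$. Differentiating $J_{s+s'}=(J_s\circ\Phi_{s'})J_{s'}$ at $s'=0$ gives $\partial_sJ_s=-\operatorname{div}(J_sH_1)$. Hence the homogeneous field
$$H_2(x):=\kappa_1\Big(\int_0^{s_0}J_s(x)\,ds\Big)H_1(x)+\frac{\kappa_1}{n}J_{s_0}(x)\,x$$
has divergence $\kappa_1(1-J_{s_0})+\kappa_1J_{s_0}=\kappa_1$. For large $s_0$ it satisfies $\|H_2(x)\|_W\le\frac72\|x\|$.

Lemma 7, applied to $H_2(x)-\kappa_1x/n$, provides shears $\psi_jv_j$ such that
$$H_3(x):=\frac{\kappa_1}{n}x+\sum_j\psi_j(x)v_j\quad\text{satisfies}\quad\|H_3(x)\|_W\le4\|x\|.$$

*Step 3: a mapping from $U$ to $W$.* Let $\Pi(u)$ be the point of $E$ that minimizes $q(u-\cdot)$. By strict convexity it is unique, and it is a continuous homogeneous function of the numbers $u_k^*(u)$. Moreover,
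$$\Pi(u+x)=\Pi(u)+x\quad(x\in E),\qquad\|\Pi(u)\|\le2q(u)\le4\|u\|.$$

For each $x_0$ with $\|x_0\|_W=1$, some linear right inverse of $T$ maps $x_0$ to a vector of norm less than 2. Gluing finitely many of these inverses by a partition of unity on this sphere, we obtain a continuous homogeneous $\Lambda:E\to W$ with values in a finite-dimensional subspace, such that $T\Lambda(x)=x$ and $\|\Lambda(x)\|\le2\|x\|_W$. The mapping $h:=\Lambda\circ H_3\circ\Pi$ then has $\|h\|\le32$.

Fix a linear right inverse $\Lambda_0$ of $T$ and a bounded linear projection $P:U\to E$. With $Y_1:=\frac{\kappa_1}{n}\Lambda_0P$ we have
$$h-Y_1=\frac{\kappa_1}{n}\Lambda_0(\Pi-P)+\sum_j(\psi_j\circ\Pi)\,\Lambda_0v_j+(\Lambda-\Lambda_0)\circ H_3\circ\Pi .$$
Expanded in bases, the right-hand side is a finite sum of terms $\psi(\cdot)w$ with the following property: $\psi$ is continuous, homogeneous, and invariant under translations by a closed subspace $N$ of finite codimension *that contains $Tw$*. Indeed, each coefficient depends on finitely many continuous linear functionals. Furthermore, $\Pi-P$ is invariant along $E$, the function $\psi_j\circ\Pi$ is invariant along $v_j=T\Lambda_0v_j$, and $\Lambda-\Lambda_0$ takes its values in $\ker T$.

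*Step 4: application of (5).* On the finite-dimensional space $U/N$, the differences of sublinear functions form a vector lattice containing the norm and the linear functionals. By the lattice version of the Stone–Weierstrass theorem, they are dense in the continuous homogeneous functions. Each term $\psi w$ can therefore be approximated by $pw+p'\cdot(-w)$, where $p,p'$ are continuous and sublinear and vanish on $N$.

We obtain a sum $\sum p_j(\cdot)w_j$ of norm at most 33 whose terms are of two kinds. Those of the first kind have linear $p_j$ and add up to $Y_1$. Those of the second kind satisfy $p_j(\pm Tw_j)=0$. If $\ell_j\le p_j$, then $\ell_j=p_j$ in the first case and $\ell_j(Tw_j)=0$ in the second. Every operator $Y=\sum\ell_j\otimes w_j$ admitted in (5) thus satisfies
$$\operatorname{tr}(TY|_E)=\operatorname{tr}(TY_1|_E)=\kappa_1 .$$
Now (7) and (5) give $\kappa_1\le33\gamma\nu$. ■

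**Proof of Theorem 4, (iii) implies (i).** Let $W_1$ be given by Lemma 6. Since $W^*$ is isomorphic to the sum of $W_1^*$ and a finite-dimensional space, we may assume $W_1=W$. Let $\mathcal E$ be one of the spaces $U$ and $W^*$, and let $E\subseteq\mathcal E$ be a subspace of finite dimension $n\ge3$. We claim that all finite families $y_k\in E$, $y_k^*\in E^*$ satisfy
$$\sum y_k^*(y_k)\le128\gamma_1\Big(\sum\|y_k\|^2\Big)^{1/2}\Big(\mathbb E\Big\|\sum g_ky_k^*\Big\|_{E^*}^2\Big)^{1/2}.\tag{8}$$

By appending small vectors and passing to the limit, we may assume that the families span $E$ and $E^*$. We normalize so that $\sum\|y_k\|^2=1$. Choose a basis $(v_i)$ of $E$, with the dual basis in $E^*$, such that in coordinates
$$\sum_ky_ky_k^{\mathsf T}=\sum_ky_k^*y_k^{*\mathsf T}=\operatorname{diag}(d_1,\dots,d_n).$$
To find it, make the first matrix the identity, diagonalize the second one orthogonally, and rescale the axes. Put
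$$d:=\sum d_i,\qquad\xi:=\sum g_ky_k^*,\qquad\sigma:=(\mathbb E\|\xi\|_{E^*}^2)^{1/2}.$$
Then $\sum|y_k|^2=\sum|y_k^*|^2=\mathbb E|\xi|^2=d$. The left-hand side of (8) is thus at most $d$, and it suffices to prove $d\le128\gamma_1\sigma$.

In the other of the two spaces $U$ and $W^*$, choose $h_1,\dots,h_n$ according to (D). We apply Lemma 8 with the weights $d_i$ and the families $(v_i)$ and $(h_i)$. From
$$\sum_id_i\,h_i\otimes v_i=\sum_k\Big(\sum_iy_{k,i}h_i\Big)\otimes y_k$$
we get $\nu\le\sum|y_k|\,\|y_k\|\le\sqrt d$. Note also that $\|\cdot\|_W$ is the dual norm of $y\mapsto\|\sum y_iw_i^*\|$.

For Lipschitz $\phi:\mathbb R^n\to\mathbb R^n$, the field $G(x):=\mathbb E\phi(x+\xi)$ is smooth. Since $\xi$ has covariance $\operatorname{diag}(d_i)$, Gaussian integration by parts gives
$$\sum d_i\,\partial_iG_i(x)=\mathbb E\langle\phi(x+\xi),\xi\rangle.\tag{9}$$

*Case $\mathcal E=U$.* Here $\|\cdot\|_U=\|\cdot\|_E$ and $\|\cdot\|_W\le2|\cdot|$. Let $t:=d/(2\sigma)$, let $\pi$ be the Euclidean metric projection onto the ball $\{\|x\|_E\le t\}$, and put $\phi:=\mathrm{id}-\pi$. For $x$ in this ball we have $|\phi(x+\xi)|\le|\xi|$, so $\|G(x)\|_W\le2\sqrt d$. The expression (9) equals
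$$d-\mathbb E\langle\pi(x+\xi),\xi\rangle\ge d-t\sigma=d/2 .$$
Thus (6) gives $td/2\le2\gamma_1d$, that is, $d\le8\gamma_1\sigma$.

*Case $\mathcal E=W^*$.* Here $\|\cdot\|_U\ge|\cdot|/2$ and $\|\cdot\|_W=\|\cdot\|_{E^*}$. Let $\phi$ be the Euclidean metric projection onto $Q:=\{\|y\|_{E^*}\le4\sigma\}$. Then $\|G\|_W\le4\sigma$. We have $\langle\phi(\xi),\xi\rangle\ge0$ because $0\in Q$, and $\phi(\xi)=\xi$ for $\xi\in Q$. Since $\mathbb P(\xi\notin Q)\le1/16$ and $\mathbb E|\xi|^4\le3d^2$, it follows that
$$\mathbb E\langle\phi(\xi),\xi\rangle\ge d-\mathbb E\big[|\xi|^2\mathbf 1_{\xi\notin Q}\big]\ge d-\tfrac{\sqrt3}{4}d\ge d/2 .$$
Let $t:=\sqrt d/8$. For $\|x\|_U\le t$ we have $|x|\le\sqrt d/4$. As $\phi$ is nonexpansive, the expression (9) is at least $d/2-|x|\sqrt d\ge d/4$. Thus (6) gives $td/4\le4\gamma_1\sigma\sqrt d$, that is, $d\le128\gamma_1\sigma$. This completes the proof of (8).

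Suppose now that $y_1,\dots,y_n\in\mathcal E$ satisfy $\frac12\sum|x_k|\le\|\sum x_ky_k\|\le\sum|x_k|$ for all $x$. Apply (8) to their span and the biorthogonal functionals. Since $\|\sum g_ky_k^*\|\le2\max|g_k|$, we get $n\le c\sqrt{n\log n}$ with $c$ independent of $n$. This is impossible for large $n$. By (P), the Gaussian projections on $L_2(\mathcal E)$ have norms at most some constant $\gamma_2$. The same bound holds on $L_2(E)$ for finite-dimensional $E\subseteq\mathcal E$ and, by duality, on $L_2(E^*)$.

Finally, let $(y_k)$ be any finite family in $\mathcal E$, contained in a subspace $E$ of finite dimension at least 3. Choose $\varphi\in L_2(E^*)$ of norm one that norms $\sum g_ky_k\in L_2(E)$, and put $y_k^*:=\mathbb E(g_k\varphi)$. Then $\mathbb E\|\sum g_ky_k^*\|^2\le\gamma_2^2$, and (8) yields
$$\Big(\mathbb E\Big\|\sum g_ky_k\Big\|^2\Big)^{1/2}=\sum y_k^*(y_k)\le128\gamma_1\gamma_2\Big(\sum\|y_k\|^2\Big)^{1/2}.$$
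Hence both $U$ and $W^*$ have type 2. ■
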